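# Minimax Regret with Unbounded Weights: Exact Asymptotics at Every Radius and the Worst-Case Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed design minimax regret under logarithmic loss for experts $p(\langle w,x\rangle)$ with $w\in\mathbb R^d$ and $\|w\|\le R$. For features uniform on the unit ball and $R=O(T/\log^{4.5}T)$, Szpankowski (2026) estimated the average regret over $T$ rounds with error $O(\log\log T)$. We determine it with error $o(1)$ for every $1\le R\le\infty$, for a larger class of functions $p$ and for general feature densities. Rissanen's formula, including its constant term, holds whenever $R=o(T)$. For $d\ge3$ and $R/T\to\rho\in(0,\infty]$ the regret is $(d-1)\log T+\log\Psi(\rho)+o(1)$, where $\Psi$ is a bounded function defined by a Poisson process. We also find the regret of the worst design up to $O(1)$ when $p$ and $1-p$ are log-concave. For $d\ge2$ it is $\frac d2\log T+\frac{d-1}2\log R$ up to $R=T$, and $(d-\frac12)\log T+\frac12\log\min\{T,\log(eR/T)\}$ afterwards.

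## 1 Introduction

For a regular $d$-parameter model with a compact parameter set, the minimax regret under logarithmic loss is $\frac d2\log\frac T{2\pi}$ plus the logarithm of the Fisher information integral, up to $o(1)$ (Rissanen, 1996). In binary regression with $d\geq 2$ this integral is unbounded as the weight radius $R$ grows. It is then natural to ask how long the formula survives, what replaces it, and how much the answer depends on the design. We answer these questions for fixed $d$.

The learner is given features $x^T=(x_1,\dots,x_T)$ in $\mathbb R^d$ and assigns probabilities to the labels $y_1,\dots,y_T\in\{-1,1\}$ one at a time. Its logarithmic loss is compared with that of the best expert with $\|w\|\le R$. Write $p_1=p$, $p_{-1}=1-p$ and, for $W\subset\mathbb R^d$,
$$P_w(y)=\prod_{t=1}^Tp_{y_t}(\langle x_t,w\rangle),\qquad S(W)=\sum_{y\in\{-1,1\}^T}\ \sup_{w\in W}P_w(y).\tag{1}$$
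Let $S_R$ be the Shtarkov sum $S(\{\|w\|\le R\})$. The minimax regret is $r_T^R(x^T)=\log S_R$ (Shtarkov, 1987). We consider its average over i.i.d. features and its supremum over the unit ball $B_d$:
$$\bar r_T^R=\mathbb E\,r_T^R(X^T),\qquad r^*(T,R)=\sup_{x_1,\dots,x_T\in B_d}r_T^R(x^T).\tag{2}$$

Our starting point is Theorem 1 of Szpankowski (2026). For uniform features on $B_d$, and for $p$ logistic-like or probit, it states that
$$\bar r_T^R=\frac d2\log T+\frac{d-2}2\log R+O(\log\log T),\qquad 1\le R=O(T/\log^{4.5}T).\tag{3}$$

**Summary of contributions.**

1. We reduce the error in (3) to $o(1)$, with an explicit constant term, in the whole range $R=o(T)$. The function $p$ may be asymmetric, non-log-concave or polynomially tailed. The features need not be bounded or rotationally invariant.
2. We determine the average regret to the same accuracy in the critical window $R\asymp T$ and beyond it, including $R=\infty$.
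3. We determine $r^*(T,R)$ up to $O(1)$, uniformly in $T$ and $R$. Its exponents differ from those of the average regret.

For $d\ge2$ the resulting coefficients of $\log T$ are as follows.

| Design | $R=T^\alpha$, $0\le\alpha\le1$ | $R=T^\alpha$, $\alpha>1$ | $R\ge e^T$ |
|---|---|---|---|
| i.i.d. | $\frac d2+\frac{d-2}2\alpha$ | $d-1$ | $d-1$ |
| worst case | $\frac d2+\frac{d-1}2\alpha$ | $d-\frac12$ | $d$ |

**Related work.** Jacquet et al. (2021, 2022) gave precise expansions of the logistic regret in the classical $\frac d2\log T$ regime. Drmota et al. (2025) analyzed a regularized Shtarkov sum by Fourier methods for $R=O(T^{1/4})$, and Szpankowski (2026) extended that analysis to obtain (3). The error $O(\log\log T)$ arises when the regularization is removed, so we work with the constraint directly. Drmota et al. (2026) showed that for $R\ge T$ and large constant $d$ the regret is approximately $d\log T$. The table gives the exact coefficients.

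For logistic regression with $R=\infty$, Dowty (2014) bounded the Fisher volume of every design. Chardon, Pathak and Zhivotovskiy (2026) proved $S_\infty\le\sum_{j\le d}\binom Tj$ and showed that this is sharp. The logistic case $R=\infty$ of our Theorem 2 is therefore theirs. Qian et al. (2024) obtained norm-free bounds through transductive priors. The different radial and angular scales used below are familiar from estimation with Gaussian features (Hsu and Mazumdar, 2024; Chardon, Lerasle and Mourtada, 2024).

Our proofs borrow two main ideas. The change of measure that produces a ratio of a supremum to an integral comes from extreme value theory (Siegmund and Yakir, 2000; Dieker and Yakir, 2014). The control of likelihood ratios through their roots and through Hellinger affinities follows Ibragimov and Has'minskii (1981).

## 2 Main results

Let $\xi_y=p_y'/p_y$ and $q_k=\sum_{y=\pm1}p_y|\xi_y|^k$. Thus $q_1=2|p'|$ and $q:=q_2=p'^2/(p(1-p))$. We use two hypotheses.

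**(L)** The function $p$ is a $C^1$ bijection from $\mathbb R$ onto $(0,1)$ with $p'>0$. There is $\nu>1$ such that for every integer $k\ge1$
$$q_k(s)\le C_k(1+|s|)^{-k-\nu}.\tag{4}$$

**(D)** The features are i.i.d. with a density $f$ that is continuous almost everywhere and bounded away from zero on a ball $\{\|x\|\le r_0\}$, $0<r_0\le1$. Moreover $f(x)\le F(\|x\|)$, where $F$ is bounded, nonincreasing and decays faster than every power.

Hypothesis (L) covers the probit function and the class (H) of Szpankowski (2026). In both cases $p$ is a symmetric log-concave distribution function and $|\xi_1(s)|\le C(1+|s|)$. Hence $p'>0$, and the even function $q_k$ is at most $2p|\xi_1|^k$ for $s\le0$, which decays exponentially. It also covers the complementary log-log function and Student's distribution functions with more than one degree of freedom. Hypothesis (D) covers the uniform law on $B_d$ and all nondegenerate Gaussian laws.

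Constants $c,C>0$ may depend on $d,p,f$ and change from line to line. We write $\mathbb S$ for the unit sphere and $du$ for its surface measure. Define
$$\overline B(w)=\mathbb E\big[q(\langle X,w\rangle)X\otimes X\big],\qquad \mathcal V(R)=\int_{\|w\|\le R}\sqrt{\det\overline B(w)}\,dw,\tag{5}$$
and, for $d\ge2$ and $u\in\mathbb S$,
$$\Sigma(u)=\int_{\mathbb R}\int_{u^\perp}q(s)\,(su+x)\otimes(su+x)\,f(x)\,dx\,ds,\qquad \Lambda=(2\pi)^{-d/2}\int_{\mathbb S}\sqrt{\det\Sigma(u)}\,du.\tag{6}$$

When $\|w\|\asymp T$, the informative features lie at distance of order $1/T$ from the hyperplane $w^\perp$. They are described by the following model. For $u\in\mathbb S$ and $\sigma>0$, let $\mathbb E_{u,\sigma}$ refer to a Poisson process $\{(s_j,x_j,y_j)\}$ on $\mathbb R\times u^\perp\times\{-1,1\}$ with intensity $p_y(s/\sigma)f(x)\,ds\,dx$. Put
$$\mathcal L(\sigma',h)=\prod_jp_{y_j}\Big(\frac{s_j+\langle x_j,h\rangle}{\sigma'}\Big),\qquad\sigma'>0,\ h\in u^\perp.\tag{7}$$
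For $d\ge3$ and $0<\rho<\infty$ let
$$\Psi(\rho)=\int_{\mathbb S}\int_{1/\rho}^\infty\mathbb E_{u,\sigma}\left[\frac{\sup_{\sigma'\ge1/\rho,\ h\in u^\perp}\mathcal L(\sigma',h)}{\int_{1/\rho}^\infty\int_{u^\perp}\mathcal L(\sigma',h)(1+\sigma')^{-d/2}\,dh\,d\sigma'}\right]\frac{d\sigma\,du}{(1+\sigma)^{d/2}},\tag{8}$$
and let $\Psi(\infty)=\lim_{\rho\to\infty}\Psi(\rho)$.

**Theorem 1.** *Assume (L) and (D). Let $T\to\infty$ and $R=R(T)\in[1,\infty]$.*

*(i) If $R=o(T)$, then*
$$\bar r_T^R=\frac d2\log\frac T{2\pi}+\log\mathcal V(R)+o(1).\tag{9}$$

*(ii) If $d\ge3$ and $R/T\to\rho\in(0,\infty]$, then*
$$\bar r_T^R=(d-1)\log T+\log\Psi(\rho)+o(1).\tag{10}$$
*The function $\Psi:(0,\infty]\to(0,\infty)$ is continuous and nondecreasing, and $\Psi(\rho)\sim\frac{2\Lambda}{d-2}\rho^{(d-2)/2}$ as $\rho\to0$.*

*(iii) If $d\le2$, then (9) holds for arbitrary $R$, with $\mathcal V(\min\{R,T\})$ in place of $\mathcal V(R)$.*

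*The same expansions hold for the random variable $r_T^R(X^T)$, with errors tending to zero in $L^1$.*

By Proposition 6 below, for $R\to\infty$ this gives
$$\bar r_T^R=o(1)+\begin{cases}\frac d2\log T+\frac{d-2}2\log R+\log\frac{2\Lambda}{d-2},&d\ge3,\ R=o(T),\\[2pt] \log T+\log\log\min\{R,T\}+\log\Lambda,&d=2,\\[2pt] \frac12\log\frac T{2\pi}+\log\mathcal V(\infty),&d=1.\end{cases}\tag{11}$$
A $\log\log$ term is thus present only for $d=2$, and (3) must be restricted to $d\ge2$. Since $\Psi$ is bounded, the condition $R=o(T)$ in (i) cannot be relaxed to $R=O(T)$ when $d\ge3$.

For uniform features on $B_d$, with $|\cdot|$ denoting volume,
$$\det\Sigma(u)=\Big(\frac{|B_{d-1}|}{|B_d|}\Big)^d\Big(\frac1{d+1}\int_{\mathbb R}q(s)\,ds\Big)^{d-1}\int_{\mathbb R}s^2q(s)\,ds.$$
For the logistic function the two integrals are $1$ and $\pi^2/3$. This differs from the constant in Proposition 3 of Szpankowski (2026), because the factor $1/(d+2)$ in equation (30) there should be $|B_{d-1}|/((d+1)|B_d|)$.

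Our second theorem concerns arbitrary designs.

**Theorem 2.** *Assume (L), and let $p$ and $1-p$ be log-concave. Put $R_0=\min\{R,T\}$ if $d\ge2$, and $R_0=1$ if $d=1$. Uniformly in $T\ge1$ and $1\le R\le\infty$,*
$$r^*(T,R)=\frac d2\log T+\frac{d-1}2\log R_0+\frac12\log\min\Big\{T,\ \log\frac{eR}{R_0}\Big\}+O(1).\tag{12}$$
*Log-concavity is used only for the upper bound when $R>R_0$.*

Theorem 2 is proved in Appendix B. Theorem 1 rests on four propositions, which assume (L) and (D) and are proved in Section 3.

**Proposition 3.** *Suppose that $R=o(T)$, or that $d\le2$ and $R\le T$. Then $S_R/\big((T/2\pi)^{d/2}\mathcal V(R)\big)\to1$ in $L^1$, and the reciprocal of this ratio has bounded expectation.*

**Proposition 4.** *Suppose that $d\ge3$ and $R/T\to\rho\in(0,\infty)$. Then $0<\Psi(\rho)<\infty$, $S_R/T^{d-1}\to\Psi(\rho)$ in $L^2$, and $\mathbb E[T^{d-1}/S_R]=O(1)$.*

**Proposition 5.** *For $T\ge2$ and $\rho\ge1$ we have $\mathbb E[S_\infty-S_{\rho T}]\le\eta(\rho)T^{d-1}$, where $\eta$ is bounded and $\eta(\rho)\to0$ as $\rho\to\infty$.*

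**Proposition 6.** *If $d=1$, then $\mathcal V(\infty)<\infty$. If $d\ge2$, then $0<\Lambda<\infty$ and, as $R\to\infty$, $(2\pi)^{-d/2}\mathcal V(R)$ is asymptotic to $\Lambda\log R$ for $d=2$ and to $\frac{2\Lambda}{d-2}R^{(d-2)/2}$ for $d\ge3$.*

*Proof of Theorem 1.* We have $(\log x)^2\le x+1/x$. So if positive random variables tend to $1$ in $L^1$ and their reciprocals have bounded expectations, their logarithms tend to $0$ in $L^1$. Propositions 3 and 4 therefore give (i), (ii) for finite $\rho$, and (iii) for $R\le T$.

For $R>T$ the reciprocal is controlled by $1/S_R\le1/S_T$. If $d\le2$, Propositions 5 and 6 give $\mathbb E[S_R-S_T]=O(T^{d-1})=o(T^{d/2}\mathcal V(T))$, which completes (iii). If $d\ge3$, then $\Psi$ is nondecreasing by Proposition 4 and bounded by Proposition 5. When $R/T\to\infty$, for every finite $\rho\geq1$,
$$\limsup_{T\to\infty}\mathbb E\big|S_R/T^{d-1}-\Psi(\infty)\big|\le\eta(\rho)+\Psi(\infty)-\Psi(\rho).$$
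Letting $\rho\to\infty$ proves (10) in this case.

Finally, let $0<\rho_n\to\rho\in[0,\infty)$. By Proposition 4 we can choose increasing $T_n$ such that $\rho_nT_n\to\infty$ and $\mathbb ES_{\rho_nT_n}\sim T_n^{d-1}\Psi(\rho_n)$ at horizon $T_n$. If $\rho>0$, Proposition 4 along this sequence gives $\Psi(\rho_n)\to\Psi(\rho)$. If $\rho=0$, Propositions 3 and 6 give the stated asymptotics of $\Psi$. ∎

## 3 Analysis and preliminary results

### 3.1 Mixture representation of the Shtarkov sum

We first map the weights into the open unit ball. For $w=\|w\|u$ with $u\in\mathbb S$, put
$$z=\frac w{1+\|w\|},\qquad\varepsilon=\varepsilon(z)=1-\|z\|=\frac1{1+\|w\|},\qquad D_z=I+\|w\|\,u\otimes u.$$
We write $P_z$ for $P_w$, and primed symbols $w',z',\varepsilon',u'$ refer to a second parameter. The map $z\mapsto w$ is $C^1$ with derivative $\varepsilon^{-1}D_z$, so $dw=\varepsilon^{-d-1}dz$. The constraint set becomes $Z_R=\{z:\varepsilon(z)\ge1/(1+R)\}$, a ball of radius at least $1/2$.

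Let $v=D_z^{-1}(w'-w)$. The vector $\tilde X=D_zX$ has density $\varepsilon f(D_z^{-1}x)$, and
$$\langle X,w\rangle=\langle\tilde X,z\rangle,\qquad\langle X,w'\rangle=\langle\tilde X,z+v\rangle.$$
From $\varepsilon'(w'-w)=z'-z+(\|z'\|-\|z\|)w$ we get $\varepsilon'v=z'-z+(\|z\|\|z'\|-\langle z,z'\rangle)u$. Hence
$$\|\varepsilon'v-(z'-z)\|\le\tfrac12\|z'-z\|^2.\tag{13}$$
For $\|z\|<1$ define $\Sigma(z)=\int q(\langle x,z\rangle)\,x\otimes x\,f(D_z^{-1}x)\,dx$. Then $\overline B(w)=\varepsilon D_z^{-1}\Sigma(z)D_z^{-1}$, and therefore
$$\mathcal V(R)=\int_{Z_R}\varepsilon^{-d/2}\sqrt{\det\Sigma(z)}\,dz.\tag{14}$$

In these coordinates the statistical resolution is the same in all directions. We measure it by
$$a(z)=T^{-1}\sqrt{1+T\varepsilon(z)},$$
a $\frac12$-Lipschitz function bounded by $\sqrt2$. Let $\mu(dz)=a(z)^{-d}dz$ and $N=\mu(Z_R)$. In the polar coordinates $z=(1-\sigma/T)u$,
$$\mu(dz)=T^{d-1}(1+\sigma)^{-d/2}(1-\sigma/T)^{d-1}\,d\sigma\,du.\tag{15}$$

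Draw $V\in Z_R$ from $\mu/N$, independently of $X^T$, and then draw labels $Y$ from $P_V$. Set
$$M=\sup_{z\in Z_R}P_z(Y),\qquad m=\int_{Z_R}P_z(Y)\,\mu(dz),\qquad Q=M/m.$$
Given $X^T$, the labels have probability mass function $m/N$. This yields the exact identity
$$S_R=N\cdot\mathbb E[Q\mid X^T].\tag{16}$$
We will show that $Q$ is essentially determined by the likelihood within distance $O(a(V))$ of $V$, and then find its limit law. The symbol $\mathbb E_z$ denotes expectation over features and labels when the parameter is $z$.

### 3.2 Some key estimates

We use two classical facts. Rosenthal's inequality bounds $\mathbb E\|\sum U_t\|^k$ by a constant times $(\sum\mathbb E\|U_t\|^2)^{k/2}+\sum\mathbb E\|U_t\|^k$, for independent centered vectors and $k\ge2$. Morrey's theorem says that $W^{1,d+1}(\Omega)$ embeds compactly in $C(\Omega)$ for a convex body $\Omega\subset\mathbb R^d$. Applied to $P^{1/(d+1)}$, it shows that a positive $C^1$ function $P$ on a closed ball $B$ of radius $b$ satisfies
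$$\sup_BP\le Cb^{-d}\int_BP\,\big(1+\|b\nabla\log P\|^{d+1}\big).\tag{17}$$

For lower bounds, let $\lambda$ be a probability measure on $W$. Then $1\le\sum_y(\sup_WP_w(y))^{1/2}\int\sqrt{P_w(y)}\,\lambda(dw)$, and Cauchy–Schwarz gives
$$\mathbb E\frac1{S(W)}\le\iint\mathcal A(w,w')\,\lambda(dw)\lambda(dw'),\qquad\mathcal A(w,w'):=\mathbb E\sum_y\sqrt{P_w(y)P_{w'}(y)}.\tag{18}$$
Bernoulli laws with means $\alpha,\beta$ have Hellinger affinity at most $1-(\alpha-\beta)^2/2$. So for i.i.d. features with any law,
$$\mathcal A(w,w')\le e^{-TH/2},\qquad H=H(w,w'):=\mathbb E\big(p(\langle X,w\rangle)-p(\langle X,w'\rangle)\big)^2.\tag{19}$$

The normalized score is a sum of i.i.d. vectors that are centered under $\mathbb E_z$:
$$a(z)\nabla_z\log P_z(Y)=\sum_{t=1}^TU_t,\qquad U_t=\frac{a(z)}{\varepsilon}\,\xi_{Y_t}(\langle\tilde X_t,z\rangle)\tilde X_t.$$
Put $G_z=1+\|\sum_tU_t\|^{d+1}$. The next two lemmas are proved in Appendix A.

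**Lemma 7.** *Let $\gamma=(\nu-1)/2$. For every integer $k\ge2$, uniformly in $\|z\|<1$ and $\|v\|\le1/4$,*
$$\int(1+\|x\|)^{k+\gamma}q_k(\langle x,z+v\rangle)f(D_z^{-1}x)\,dx\le C_k.\tag{20}$$
*Also $cI\preceq\Sigma(z)\preceq CI$. If $T\varepsilon(z)\ge c_0>0$, then $T\,\mathbb E_z\|U_1\|^k\le C_k(T\varepsilon)^{1-k/2}$ and $\mathbb E_zG_z^4\le C$, with constants depending on $c_0$.*

**Lemma 8.** *With $\Delta=\|z-z'\|$ we have $H\ge c\Delta^2/(\varepsilon(z)+\Delta)$. Consequently, for all $T$, $z$ and $K\ge0$,*
$$\int_{\|z'-z\|>Ka(z)}\mathcal A(z,z')\,\mu(dz')\le Ce^{-cK}.$$

Define $M_K$, $m_K$ and $Q_K=M_K/m_K$ like $M$, $m$ and $Q$, with $Z_R$ replaced by $\{z\in Z_R:\|z-V\|\le Ka(V)\}$.

**Lemma 9.** *Let $R\le\rho_0T$ and $K\ge2$. With constants depending on $\rho_0$,*
$$\mathbb E\frac N{S_R}\le C,\qquad\mathbb EQ^4\le C,\qquad\mathbb E\Big[1-\frac{m_K}m\Big]+\mathbb E\frac{M-M_K}m\le Ce^{-cK}.$$
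*In particular, $Q-Q_K\to0$ in probability as $K\to\infty$, uniformly in $T$ and $R$.*

*Proof.* The first bound is (18) with $\lambda=\mu/N$, combined with Lemma 8 for $K=0$.

Each $z\in Z_R$ belongs to a closed ball of radius $a(z)/4$ contained in $Z_R$. On that ball $a$ is comparable to $a(z)$. By (17),
$$P_z(Y)\le C\int_{z'\in Z_R,\ \|z'-z\|\le a(z)/2}P_{z'}(Y)\,G_{z'}\,\mu(dz').\tag{21}$$
Given $(X^T,Y,V)$, draw $V'$ from the posterior law $P_z(Y)\mu(dz)/m$. Then $(X^T,Y,V')$ has the same law as $(X^T,Y,V)$. By (21), $Q\le C\,\mathbb E[G_{V'}\mid X^T,Y]$. Since $T\varepsilon\ge1/(1+\rho_0)$ on $Z_R$, Jensen's inequality and Lemma 7 give $\mathbb EQ^4\le C$.

Let $\mathcal E_K$ be the event $\|V'-V\|>Ka(V)$, so that $\mathbb P(\mathcal E_K)=\mathbb E[1-m_K/m]$. From $P_zP_{z'}/M\le\sqrt{P_zP_{z'}}$ and Lemma 8,
$$\mathbb E\frac{\mathbf 1_{\mathcal E_K}}Q\le\frac1N\int_{Z_R}\int_{\|z'-z\|>Ka(z)}\mathcal A(z,z')\,\mu(dz')\mu(dz)\le Ce^{-cK}.$$
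Thus $\mathbb P(\mathcal E_K)^2\le\mathbb EQ\cdot\mathbb E[\mathbf 1_{\mathcal E_K}/Q]\le Ce^{-cK}$, for every $K\geq 0$.

Now let $K\ge2$ and $\|z-V\|>Ka(V)$. As $a$ is $\frac12$-Lipschitz, every $z'$ in (21) satisfies
$$\|z'-V\|\ge\tfrac34\|z-V\|-\tfrac12a(V)>\tfrac K2a(V).$$
Hence $\mathbb E[(M-M_K)/m]\le C\,\mathbb E[G_{V'}\mathbf 1_{\mathcal E_{K/2}}]\le Ce^{-cK}$ by Cauchy–Schwarz. The last assertion follows from $Q_K=\big(Q-\frac{M-M_K}m\big)\frac m{m_K}$. ∎

We also need tightness of local likelihood ratios.

**Lemma 10.** *Let $\Omega$ be a convex body, and let $\chi_T$ be affine maps from $\Omega$ into the open unit ball. Suppose that $T\varepsilon(\chi_T(h))\ge c$ and $\|\nabla\chi_T\|\le Ca(\chi_T(h))$ on $\Omega$. Then, under any parameters $z_T$, the processes $L_T(h)=P_{\chi_T(h)}(Y)/P_{z_T}(Y)$ are tight in $C(\Omega)$.*

*Proof.* A change of measure and Lemma 7 give
$$\mathbb E_{z_T}\big\|L_T^{1/(d+1)}\big\|^{d+1}_{W^{1,d+1}(\Omega)}\le C\int_\Omega\mathbb E_{\chi_T(h)}G_{\chi_T(h)}\,dh\le C.$$
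The claim follows from the compactness of Morrey's embedding. ∎

### 3.3 Gaussian approximation: proof of Proposition 3

**Typical parameters.** Let $\varepsilon_0=1/(1+R)$. We claim that, in probability,
$$T\varepsilon(V)\to\infty,\qquad(\varepsilon(V)-\varepsilon_0)/a(V)\to\infty.\tag{22}$$
The first limit is immediate if $R=o(T)$. For $d\le2$, fix $A>0$. By (15), the set $\{T\varepsilon\le A\}$ has $\mu$-measure $O(T^{d-1})$. If it meets $Z_R$, then $N\ge\mu\{T\varepsilon\ge A\}$. This lower bound divided by $T^{d-1}$ tends to infinity, because $\int_A^\infty(1+\sigma)^{-d/2}d\sigma=\infty$. The first limit follows.

The density of $\varepsilon(V)$ is decreasing and varies by a bounded factor on $[\varepsilon_0,3\varepsilon_0/2]$. It is therefore at most $C/\varepsilon_0$, so $\mathbb P(\varepsilon(V)\le(1+\delta)\varepsilon_0)\le C\delta$. Since $\varepsilon(V)/a(V)\to\infty$ in probability, the second limit follows.

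**Local expansion.** Take deterministic $z=z_T$ satisfying both limits in (22), and pass to a subsequence on which $\Sigma(z_T)\to\Sigma$. We follow Le Cam's argument (van der Vaart, 1998, Theorem 7.2) with this moving parameter. We have
$$T\operatorname{Cov}(U_1)=\Big(1+\frac1{T\varepsilon}\Big)\Sigma(z)\to\Sigma,\qquad T\,\mathbb E_z\|U_1\|^3\to0.$$
Hence $\sum U_t$ converges in law to a centered Gaussian vector $\mathcal G$ with covariance $\Sigma$. Also $\sum U_t\otimes U_t\to\Sigma$ and $\max_t\|U_t\|\to0$ in probability.

Fix $h$ and put $z'=z+a(z)h$. By (13), $v=(a/\varepsilon)(h+o(1))\to0$. Let $g_y=(\sqrt{p_y})'$, so that $4\sum_yg_y^2=q$, and set
$$\zeta_t=2\Big(\sqrt{p_{Y_t}(\langle\tilde X_t,z+v\rangle)/p_{Y_t}(\langle\tilde X_t,z\rangle)}-1\Big).$$
The mean square of $\zeta_1-\xi_{Y_1}(\langle\tilde X_1,z\rangle)\langle\tilde X_1,v\rangle$ is at most
$$4\varepsilon\|v\|^2\int_0^1\sum_y\int\|x\|^2\big(g_y(\langle x,z+\theta v\rangle)-g_y(\langle x,z\rangle)\big)^2f(D_z^{-1}x)\,dx\,d\theta.$$
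The integral tends to zero: on bounded sets we use the continuity of $g_y$, and (20) makes the tails uniformly small. As $T\varepsilon\|v\|^2=O(1)$, we obtain $T\,\mathbb E_z(\zeta_1-\langle h,U_1\rangle)^2\to0$.

The identity $\mathbb E_z(1+\zeta_1/2)^2=1$ gives $\mathbb E_z\zeta_1=-\mathbb E_z\zeta_1^2/4$. Up to terms vanishing in probability, we therefore have
$$\sum\zeta_t=\Big\langle h,\sum U_t\Big\rangle-\tfrac14\langle h,\Sigma h\rangle,\qquad\sum\zeta_t^2=\langle h,\Sigma h\rangle,\qquad\max|\zeta_t|=0.$$
Expanding the logarithm,
$$\log\frac{P_{z+ah}(Y)}{P_z(Y)}=2\sum_t\log\Big(1+\frac{\zeta_t}2\Big)=\Big\langle h,\sum U_t\Big\rangle-\tfrac12\langle h,\Sigma h\rangle+o_{\mathbb P}(1).$$
By Lemma 10, the likelihood ratio converges in law in $C(\{\|h\|\le K\})$ to $L(h)=\exp(\langle h,\mathcal G\rangle-\frac12\langle h,\Sigma h\rangle)$.

**Conclusion.** By (22), the ball of radius $Ka(z)$ about $z$ eventually lies in $Z_R$, and $\mu(dz')=(1+o(1))\,dh$ on it. Given $V=z_T$, the variable $Q_K$ thus converges in law to $\sup_{\|h\|\le K}L\big/\int_{\|h\|\le K}L\,dh$. As $K\to\infty$, this ratio tends in probability to $(2\pi)^{-d/2}\sqrt{\det\Sigma}$, uniformly over $cI\preceq\Sigma\preceq CI$.

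The sequence $z_T$ was arbitrary. So (22) and Lemma 9 imply that $Q-\kappa(V)\to0$ in probability, where
$$\kappa(z)=(2\pi)^{-d/2}\Big(1+\frac1{T\varepsilon}\Big)^{d/2}\sqrt{\det\Sigma(z)}\asymp1.$$
The convergence holds in $L^1$ because $\mathbb EQ^4\le C$. By (16), $S_R/N-\mathbb E\kappa(V)\to0$ in $L^1$. By (14), $N\,\mathbb E\kappa(V)=(T/2\pi)^{d/2}\mathcal V(R)$. The bound on the reciprocal is the first bound of Lemma 9. ∎

### 3.4 Poisson approximation: proof of Proposition 4

Write $V=(1-\sigma/T)u$. Since $d\ge3$, (15) gives
$$N/T^{d-1}\to N_\rho:=\int_{\mathbb S}\int_{1/\rho}^\infty(1+\sigma)^{-d/2}d\sigma\,du<\infty.$$
The law of $(u,\sigma)$ converges in total variation to the law with density $(1+\sigma)^{-d/2}/N_\rho$ on $\mathbb S\times(1/\rho,\infty)$.

Call $u$ *regular* if $f$ is continuous at almost every point of $u^\perp$. For $d\ge2$ almost every $u$ is regular, because $\int_{\mathbb S}\int_{u^\perp}g\,dx\,du=c\int g(x)\|x\|^{-1}dx$ for $g\ge0$.

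**The local likelihood.** Condition on a regular $u$ and on $\sigma>1/\rho$. Use the chart
$$z(\sigma',h)=(1-\sigma'/T)u+h/T,\qquad(\sigma',h)\in\Omega,$$
where $\Omega\subset(0,\infty)\times u^\perp$ is a convex body containing $(\sigma,0)$. Let $w(\sigma',h)$ be the corresponding weight. Uniformly on $\Omega$ we have $T\varepsilon(z(\sigma',h))\to\sigma'$.

Write a feature as $X=(s/T)u+x$ with $x\in u^\perp$. The pair $(s,x)$ has density $T^{-1}f(su/T+x)\le T^{-1}F(\|x\|)$, and
$$\langle X,w(\sigma',h)\rangle=\frac{s(1-\sigma'/T)+\langle x,h\rangle}{T\varepsilon(z(\sigma',h))}\longrightarrow\frac{s+\langle x,h\rangle}{\sigma'}.\tag{23}$$
Let $\tau(s)=1-p(s)+p(-s)$ for $s\geq0$. This function is decreasing, and it is integrable by (4) with $k=1$. If $T$ is large and $|s|>C\|x\|$, all the quantities (23) have the sign of $s$ and modulus at least $c|s|$. Here the constants depend on $\Omega$. Consequently
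$$\sum_yp_y(\langle X,w(\sigma,0)\rangle)\sup_{(\sigma',h)\in\Omega}\big(1-p_y(\langle X,w(\sigma',h)\rangle)\big)\le\mathbf 1\{|s|\le C\|x\|\}+2\tau(c|s|).\tag{24}$$
The right side is integrable against $F(\|x\|)\,ds\,dx$, and the same bound holds for the limits in (23). Thus the suprema over $\Omega$ of one minus the factors in (7) have an almost surely finite sum. It follows that $\mathcal L$ is almost surely positive and continuous.

Take points $(\sigma_i,h_i)\in\Omega$, $i\le n$, with repetitions allowed, and put
$$\alpha_T(X)=\sum_yp_y(\langle X,w(\sigma,0)\rangle)\Big(1-\prod_{i\le n}p_y(\langle X,w(\sigma_i,h_i)\rangle)\Big).$$
This is at most $n$ times (24), and it has a pointwise limit $\alpha(s,x)$ by (23). Dominated convergence and the exponential formula for Poisson processes give
$$\mathbb E_V\prod_{i\le n}P_{z(\sigma_i,h_i)}(Y)=(1-\mathbb E\alpha_T)^T\longrightarrow\exp\Big(-\iint\alpha(s,x)f(x)\,ds\,dx\Big)=\mathbb E_{u,\sigma}\prod_{i\le n}\mathcal L(\sigma_i,h_i).$$
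These variables lie in $[0,1]$, so their joint moments determine their laws. Tightness follows from Lemma 10 and $P_V(Y)\le1$. Hence $P_{z(\cdot)}(Y)$ converges in law to $\mathcal L$ in $C(\Omega)$.

**The second moment.** Let $(V^1,Y^1)$ and $(V^2,Y^2)$ be conditionally independent copies of $(V,Y)$ given $X^T$, with ratios $Q^1,Q^2$. Condition on their polar coordinates, with regular directions $u_1\ne\pm u_2$. A mixed moment of the two local likelihoods has the form
$$\big(\mathbb E[(1-\alpha_T^1)(1-\alpha_T^2)]\big)^T.$$
In the coordinates $(s,x)$ attached to $u_1$, we have $\alpha^2_T\to0$ whenever $\langle x,u_2\rangle\ne0$, by (24) for $u_2$. This holds for almost every $x\in u_1^\perp$. Dominated convergence gives $T\,\mathbb E[\alpha_T^1\alpha_T^2]\to0$. The mixed moments therefore factor in the limit, and the two limiting processes are independent.

**Conclusion.** In our chart, the convex set defining $M_K$ and $m_K$ converges in the Hausdorff metric to
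$$\{(\sigma',h):\ \sigma'\ge1/\rho,\ (\sigma'-\sigma)^2+\|h\|^2\le K^2(1+\sigma)\}.$$
The density of $\mu$ converges uniformly there to $(1+\sigma')^{-d/2}$. Hence $M_K$ and $m_K$ converge in law, jointly for finitely many $K$, to the corresponding functionals $M_K^\infty$ and $m_K^\infty$ of $\mathcal L$. We now integrate over the polar coordinates. The pair $(Q_K^1,Q_K^2)$ then converges to two independent copies of $M_K^\infty/m_K^\infty$.

As $K\to\infty$, the variables $M_K^\infty$ and $m_K^\infty$ increase to the numerator $M^\infty\in(0,1]$ and the denominator $m^\infty>0$ in (8). Lemma 9 gives $\mathbb E[1-m_K/m_{K'}]\le Ce^{-cK}$ for $K'>K$. Letting $T\to\infty$ and then $K'\to\infty$ shows that $\mathbb P(m^\infty=\infty)\le Ce^{-cK}$ for all $K$. So $Q^\infty=M^\infty/m^\infty$ lies in $(0,\infty)$ almost surely.

The approximation of $Q$ by $Q_K$ in Lemma 9 is uniform in $T$. Hence $(Q^1,Q^2)$ converges in law to two independent copies of $Q^\infty$. Since $\mathbb EQ^4\le C$, (16) yields
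$$\mathbb E\frac{S_R}N=\mathbb EQ^1\to\mathbb EQ^\infty\in(0,\infty),\qquad\mathbb E\Big(\frac{S_R}N\Big)^2=\mathbb E[Q^1Q^2]\to(\mathbb EQ^\infty)^2.$$
As $\Psi(\rho)=N_\rho\,\mathbb EQ^\infty$, this proves convergence in $L^2$. Lemma 9 again bounds the reciprocal. ∎

### 3.5 Proof of Proposition 5

For $u\in\mathbb S$, $h\in u^\perp$ and $\sigma>0$ we now use the weights $(Tu+h)/\sigma$. If $\|h\|\le2$, their norm is at most $2T/\sigma$. Consider the sets of such weights
$$W_u^1=\{\sigma\le2/\rho,\ \|h\|\le1\},\qquad W_u^2=\{\sigma=2/\rho,\ \|h\|\le2\}.$$
For a suitable net of $O(T^{d-1})$ directions, the sets $W^1_u$ cover $\{\|w\|\ge\rho T\}$. Each $W_u^2$ lies in $\{\|w\|\le\rho T\}$. Comparing suprema for each $y$ gives
$$S_\infty-S_{\rho T}\le\sum_u\mathcal D_u,\qquad\mathcal D_u=S(W_u^1\cup W_u^2)-S(W_u^2).$$
It suffices to show that $\mathbb E\mathcal D_u$ is bounded and tends to zero as $\rho\to\infty$, uniformly in $u$ and $T$.

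Write $X_t=(s_t/T)u+x_t$ with $x_t\in u^\perp\cong\mathbb R^{d-1}$. The argument of $p$ is exactly $(s_t+\langle x_t,h\rangle)/\sigma$. On $W_u^1\cup W_u^2$, the oscillation of $p(\langle X_t,w\rangle)$ is at most
$$\omega_t=\tau\big((|s_t|-2\|x_t\|)_+/2\big).$$
Adding the feature $X_t$ thus multiplies either Shtarkov sum by a factor in $[1,1+\omega_t]$. As a function of $(s,x)$, $\omega$ is integrable against $F(\|x\|)\,ds\,dx$. Hence $T\,\mathbb E\omega_1\le C$ and $\mathbb E\mathcal D_u\le(1+\mathbb E\omega_1)^T\le C$.

Fix $b>0$ and let $A=\{t:|s_t|\le b\}$. Let $g_\rho$ be the value of $\mathcal D_u$ computed from the features in $A$ alone. Then
$$\mathcal D_u\le g_\rho+\prod_{t\le T}(1+\omega_t)-\prod_{t\in A}(1+\omega_t).$$
The difference of products has expectation at most $CT\,\mathbb E[\omega_1\mathbf 1\{|s_1|>b\}]$. This tends to zero as $b\to\infty$, uniformly in $u$ and $T$.

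The quantity $g_\rho\le2^{|A|}$ is a function of $(s_t,x_t)_{t\in A}$ that does not depend on $T$ or $u$. Since $\binom TnT^{-n}\le1/n!$,
$$\mathbb Eg_\rho\le\sum_{n\ge0}\frac1{n!}\int_{([-b,b]\times\mathbb R^{d-1})^n}g_\rho\prod_{j\le n}F(\|x_j\|)\,ds_j\,dx_j.$$
By dominated convergence, it remains to prove that $g_\rho\to0$ almost everywhere. We may assume that any $d$ or fewer of the vectors $(s_j,x_j)$ are linearly independent. Fix the labels. There are two cases.

* No $h$ with $\|h\|\le1$ satisfies $y_j(s_j+\langle x_j,h\rangle)\ge0$ for all $j$. By compactness, the smallest of these numbers is bounded above by a negative constant on $\|h\|\le1$. The supremum of the likelihood over $W_u^1$ then tends to $0$.
* Such an $h$ exists. The vectors $(s_j,x_j)$ that give equality lie in $(1,h)^\perp$. There are at most $d-1$ of them, and their components $x_j$ are linearly independent. A small perturbation of $h$ makes all inequalities strict, so the supremum over $W_u^2$ tends to $1$.

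In both cases the contribution of these labels to $g_\rho$ tends to zero. ∎

### 3.6 Proof of Proposition 6

For $d=1$ the claim follows from (14) and Lemma 7. Let $d\ge2$ and $z=(1-\varepsilon)u$ with $u$ regular. Then $D_z^{-1}(su+x)=\varepsilon su+x$ for $x\in u^\perp$. Bounded convergence on compact sets, together with the tail bound from (20), gives $\Sigma(z)\to\Sigma(u)$ as $\varepsilon\to0$. Since $cI\preceq\Sigma(z)\preceq CI$, we get $0<\Lambda<\infty$. In polar coordinates, (14) becomes
$$(2\pi)^{-d/2}\mathcal V(R)=\int_{1/(1+R)}^1\varepsilon^{-d/2}\Lambda_\varepsilon\,d\varepsilon,$$
where $\Lambda_\varepsilon$ is bounded and tends to $\Lambda$ as $\varepsilon\to0$. Both asymptotic formulas follow. ∎

## A Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* If $\|z\|\le1/2$, then $f(D_z^{-1}x)\le F(\|x\|/2)$, and (20) holds because $q_k$ is bounded. Otherwise write $x=tu+x'$ with $x'\perp u$, and substitute
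$$s=\langle x,z+v\rangle=t(\|z\|+\langle u,v\rangle)+\langle x',v\rangle.$$
The coefficient of $t$ is at least $1/4$. So $dt\le4\,ds$ and $1+\|x\|\le C(1+|s|)(1+\|x'\|)$. Also $f(D_z^{-1}x)\le F(\|x'\|)$. The integral in (20) is thus at most
$$C_k\int(1+|s|)^{\gamma-\nu}ds\int(1+\|x'\|)^{k+\gamma}F(\|x'\|)\,dx'<\infty.$$
This also gives $\Sigma(z)\preceq CI$. For the lower bound, restrict the integral defining $\Sigma(z)$ to $\|x\|\le r_0$, where both $q(\langle x,z\rangle)$ and $f(D_z^{-1}x)$ are bounded below.

Finally, if $T\varepsilon\ge c_0$, then $a/\varepsilon\le C(T\varepsilon)^{-1/2}$. By (20),
$$T\,\mathbb E_z\|U_1\|^k\le C_kT\varepsilon(a/\varepsilon)^k\le C_k(T\varepsilon)^{1-k/2}.$$
Rosenthal's inequality with $k=4(d+1)$ bounds $\mathbb E_zG_z^4$. ∎

*Proof of Lemma 8.* Since $|\varepsilon-\varepsilon'|\le\Delta$, the first claim is symmetric in $z,z'$ up to a factor of $2$. So assume $\varepsilon'\le\varepsilon$. As $p$ is increasing and $p'\ge c$ on $[-2,2]$,
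$$H\ge c\varepsilon\int_{\|x\|\le r_0}\min\{1,\langle x,v\rangle^2\}\,dx\ge c\varepsilon\min\{1,\|v\|^2\}.$$
By (13), $\varepsilon'\|v\|\ge\Delta(1-\Delta/2)$. For $\Delta\le1$ this gives $\|v\|\ge\Delta/(2\varepsilon)$. For $\Delta>1$ it gives $\|v\|\ge1$, because $\Delta\le2-2\varepsilon'$. Hence $H\ge c\min\{\varepsilon,\Delta^2/\varepsilon\}$. This proves the claim for $\Delta\le K_0\varepsilon$, with any fixed $K_0\ge4$.

If $\Delta>K_0\varepsilon$, then $\varepsilon\le1/2$, $\|w'\|\ge\|w\|\ge1/(2\varepsilon)$ and $\|u-u'\|\ge\Delta/2$. The wedge $\{\|x\|\le r_0,\ \langle x,u\rangle>0>\langle x,u'\rangle\}$ has volume at least $c\Delta$. Remove the slabs $|\langle x,u\rangle|\le2\varepsilon$ and $|\langle x,u'\rangle|\le2\varepsilon$, which take away volume at most $C\varepsilon$. For large $K_0$, at least half of the wedge remains. On it the two probabilities differ by at least $p(1)-p(-1)$, so $H\ge c\Delta$.

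For the second claim, let $z,z'$ be arbitrary and write $\Delta=ta(z)$, $n=1+T\varepsilon$, $n'=1+T\varepsilon'$. Then
$$\frac{T\Delta^2}{\varepsilon+\Delta}=\frac{t^2n}{n-1+t\sqrt n}\ge\frac{t^2}{1+t}\ge t-1.$$
Also $n'\ge\max\{1,n-t\sqrt n\}$. Treating $t\le\sqrt n/2$ and $t>\sqrt n/2$ separately, we get $a(z)/a(z')\le2(1+t)$. By (19), the integral in the lemma is at most
$$C\int_{\|h\|>K}(1+\|h\|)^de^{-c\|h\|}dh\le Ce^{-c'K}.\qquad∎$$

## B The worst-case design

Put $L=\min\{T,\log(eR/R_0)\}\in[1,T]$. Theorem 2 asserts that the supremum of $S_R$ over designs in $B_d$ has order $(TR_0)^{(d-1)/2}(TL)^{1/2}$.

### B.1 The lower bound

We use features of two kinds: long ones resolve the direction of $w$, and short ones resolve its norm. Let $\Theta=[\log R_0-1,\ \log R_0-1+L]$. Let $Z$ be uniform on $B_d$ and let $\psi$ be uniform on $\Theta$, independently. Draw i.i.d. features equal to $Z$ or to $e^{-1-\psi}Z$, each with probability $1/2$. They lie in $B_d$.

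Let $\lambda$ be the law of $w=e^\theta u$, with $\theta$ and $u$ independent and uniform on $\Theta$ and $\mathbb S$. It is supported on $R_0/e\le\|w\|\le R$. For two such weights put
$$t=\sqrt{TR_0}\,\|u-u'\|,\qquad\delta=|\theta-\theta'|.$$
We have $\varepsilon\le e/R_0$ and $\|z-z'\|^2\ge\|z\|\|z'\|\|u-u'\|^2\ge c\|u-u'\|^2$. By Lemma 8 for the law of $Z$, and since $R_0\le T$, the long features contribute at least $ct^2/(1+t)$ to $TH$.

For the short features, let $\phi(r)=\mathbb E|p(e^rZ_1)-p(0)|$, where $Z_1$ is the first coordinate of $Z$. This function has a continuous positive derivative. By rotational invariance, the triangle inequality and Jensen's inequality, the short features contribute to $H$ at least
$$\frac1{2L}\int_\Theta\big(\phi(\theta-\psi-1)-\phi(\theta'-\psi-1)\big)^2d\psi.$$
Suppose $\theta'\le\theta$. The set $\Theta\cap[\theta'-1,\theta+1]$ has length at least $\max\{1,\delta\}$. For $\psi$ in this set, the interval $[\theta'-\psi-1,\theta-\psi-1]$ meets $[-2,0]$. It therefore overlaps $[-3,1]$ in length at least $\min\{1,\delta\}$, and the integrand is at least $c\min\{1,\delta^2\}$. Altogether,
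$$TH\ge c\,\frac{t^2}{1+t}+c\,\frac TL\min\{\delta,\delta^2\}.$$
By (18), (19) and $L\le T$,
$$\mathbb E\frac1{S_R}\le C(TR_0)^{-(d-1)/2}\cdot\frac1L\sqrt{\frac LT}.$$
Some design therefore satisfies $S_R\ge c(TR_0)^{(d-1)/2}(TL)^{1/2}$.

### B.2 The upper bound for $d\ge2$ and $R\le T$

Fix a design in $B_d$. For a parameter $z$, put $s_t=\langle x_t,w\rangle$ and $\tilde x_t=D_zx_t$, so that $\|\tilde x_t\|\le1+|s_t|$. Define
$$J_z=I+\sum_t(1+|s_t|)^{-2-\nu}\,\tilde x_t\otimes\tilde x_t,\qquad E_z=\{w+D_zv:\|v\|\le1/4\}.$$

**A local bound.** For $\|v\|\le1/2$ we have $1+|s_t+\langle\tilde x_t,v\rangle|\ge(1+|s_t|)/2$. By (4), for $k\ge2$,
$$\sum_tq_k(s_t+\langle\tilde x_t,v\rangle)\|J_z^{-1/2}\tilde x_t\|^k\le C_k\sum_t(1+|s_t|)^{-2-\nu}\|J_z^{-1/2}\tilde x_t\|^2\le C_kd.$$
By Rosenthal's inequality, $J_z^{-1/2}\nabla_v\log P_{w+D_zv}$ has a bounded moment of order $d+1$ under $P_{w+D_zv}$. Apply (17) in the coordinates $J_z^{1/2}v$, on balls of radius $1/4$. Since $J_z\succeq I$, such a ball centered in $\{\|v\|\le1/4\}$ stays in $\{\|v\|\le1/2\}$. We enlarge the domain of integration to the latter set and sum over $y$, which gives
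$$S(E_z)\le C\sqrt{\det J_z}.$$

**Summation.** Let $z'\in Z_R$. By (13), $w'\in E_z$ for all $z\in Z_R$ with $\|z-z'\|\le\varepsilon'/8$. These $z$ form a set of measure at least $c$ with respect to $\varepsilon^{-d}dz=\varepsilon\,dw$. Hence
$$S_R\le C\int_{\|w\|\le R}S(E_z)\,\varepsilon\,dw\le C\int_{\|w\|\le R}\sqrt{\det J_z}\ \varepsilon\,dw.\tag{25}$$

Let $\operatorname{vol}(x_A)$ be the $|A|$-dimensional volume of the parallelepiped spanned by $(x_t)_{t\in A}$, with value $1$ for $A=\emptyset$. The Cauchy–Binet formula gives
$$\det J_z=\sum_{|A|\le d}\operatorname{vol}(\tilde x_A)^2\prod_{t\in A}(1+|s_t|)^{-2-\nu}.$$
The singular values of $D_z$ are $1/\varepsilon,1,\dots,1$, so $\operatorname{vol}(\tilde x_A)\le\operatorname{vol}(x_A)/\varepsilon$. Also $\operatorname{vol}(\tilde x_A)\le\prod_{t\in A}(1+|s_t|)$. Using each bound once, we find for $r\le2T$ that
$$\int_{\|w\|\le2r}\det J_z\ \varepsilon\,dw\le\sum_{|A|\le d}\int_{\|w\|\le2r}\operatorname{vol}(x_A)\prod_{t\in A}(1+|s_t|)^{-1-\nu}dw\le C\sum_{k\le d}T^kr^{d-k}\le CT^d.$$
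In the middle step we take $(s_t)_{t\in A}$ as coordinates on the span of $x_A$, with Jacobian $\operatorname{vol}(x_A)$.

The shell $\{r\le1+\|w\|<2r\}$ has measure $O(r^{d-1})$ with respect to $\varepsilon\,dw$. By Cauchy–Schwarz, it contributes at most $CT^{d/2}r^{(d-1)/2}$ to (25). Summing over $r=2^j\le1+R$ gives
$$S_R\le CT^{d/2}R^{(d-1)/2}.\tag{26}$$

### B.3 The upper bound in the remaining cases

We use a weighted version of the recursion that counts the cells of a hyperplane arrangement (see Cover, 1965). For $A\subset\{1,\dots,T\}$, let $S^A(W)$ be the Shtarkov sum for the features indexed by $A$, with $S^A(\emptyset)=0$.

**Lemma 11.** *Let $p$ and $1-p$ be log-concave, let $W$ be compact and convex, and let $t\in A$. Then*
$$S^A(W)\le S^{A\setminus\{t\}}(W)+\int p'(s)\,S^{A\setminus\{t\}}\big(W\cap\{\langle x_t,w\rangle=s\}\big)\,ds.$$

*Proof.* Fix the labels indexed by $A\setminus\{t\}$. Let $g(s)$ be their maximal likelihood on the slice $W\cap\{\langle x_t,w\rangle=s\}$, with $g(s)=0$ if the slice is empty. The function $g$ is log-concave and attains its maximum at some $s^*$, so it is nonincreasing on $[s^*,\infty)$. Writing $p(s)=p(s^*)+\int_{s^*}^sp'$, we obtain
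$$\sup_sg(s)p(s)\le g(s^*)p(s^*)+\int_{s^*}^\infty gp'.$$
In the same way,
$$\sup_sg(s)(1-p(s))\le g(s^*)(1-p(s^*))+\int_{-\infty}^{s^*}gp'.$$
Add the two inequalities and sum over the fixed labels. ∎

**Reduction to lines.** Suppose $W$ lies in a translate of a linear subspace $E$. As in Gram–Schmidt orthogonalization with pivoting, list $A$ by nonincreasing length of the projection of $x_t$ onto $E$. Remove the indices in this order using Lemma 11. If $A_t$ denotes the set of indices listed after $t$, we get
$$S^A(W)\le1+\sum_{t\in A}\int p'(s)\,S^{A_t}\big(W\cap\{\langle x_t,w\rangle=s\}\big)\,ds.\tag{27}$$
Indices with zero projection contribute nothing, since their slices are empty for all but one $s$. For every other index the slice lies in a translate of $E\cap x_t^\perp$, which has smaller dimension. We apply (27) to it again, noting that the new order does not depend on $s$.

Starting from $E=\mathbb R^d$, after $d$ steps the slices have at most one point. Thus $S(W)\le\sum_{j\le d}T^j$, and by monotone convergence
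$$S_\infty\le CT^d.\tag{28}$$
If we stop after $d-1$ steps, we obtain instead
$$S(W)\le\sum_{j\le d-2}T^j+\sum_{(t_1,\dots,t_{d-1})}\int_{\mathbb R^{d-1}}S^{A'}(W\cap\ell_s)\prod_{i<d}p'(s_i)\,ds.\tag{29}$$
Here the second sum has at most $T^{d-1}$ terms, $\ell_s$ is the line $\{w:\langle x_{t_i},w\rangle=s_i,\ i<d\}$, and $A'$ is the set of surviving indices.

Fix one term. Let $e_1,\dots,e_{d-1}$ be the Gram–Schmidt orthonormalization of $x_{t_1},\dots,x_{t_{d-1}}$, completed to an orthonormal basis by $e_d$. Put $b_i=\langle x_{t_i},e_i\rangle>0$. By the choice of order, any index $t$ surviving step $i$ satisfies $|\langle x_t,e_j\rangle|\le b_i$ for all $j\ge i$. In particular $b_1\ge\dots\ge b_{d-1}=:b$.

Parametrize $\ell_s$ as $\sum_{i<d}c_ie_i+\theta e_d$, $\theta\in\mathbb R$. Its defining equations give $b_i|c_i|\le|s_i|+\sum_{j<i}b_j|c_j|$. By induction,
$$\sum_{i<d}b_i|c_i|\le\beta:=1+2^d\sum_{i<d}|s_i|.$$
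On this line, for $t\in A'$, we therefore have $\langle x_t,w\rangle=\beta_t+\alpha_t\theta$ with $|\beta_t|\le\beta$ and $|\alpha_t|\le b$.

**The one-dimensional sum.** The Fisher information along the line is $\mathcal I(\theta)=\sum_{t\in A'}\alpha_t^2q(\beta_t+\alpha_t\theta)$. It satisfies
$$\mathcal I(\theta)\le CTb^2,\qquad\int|\theta|\,\mathcal I(\theta)\,d\theta\le\sum_{t\in A'}\int|r-\beta_t|\,q(r)\,dr\le CT\beta.$$
On a segment, the supremum of a likelihood is at most its value at a fixed endpoint plus its total variation. Moreover $\sum_y|\partial_\theta P|\le\sqrt{\mathcal I}$. Hence
$$S^{A'}(W\cap\ell_s)\le1+\int_{W\cap\ell_s}\sqrt{\mathcal I(\theta)}\,d\theta.$$
For $0<\theta_0\le R$, the two bounds on $\mathcal I$ and Cauchy–Schwarz give
$$\int_{|\theta|\le\theta_0}\sqrt{\mathcal I}\le C\sqrt T\,b\,\theta_0,\qquad\int_{\theta_0\le|\theta|\le R}\sqrt{\mathcal I}\le C\sqrt{T\beta\log(R/\theta_0)}.\tag{30}$$

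For $d=1$ no reduction is needed. We take $b=\beta=\theta_0=1$ and get $S_R\le C\sqrt{T\log(eR)}$. Together with (28), this is the required upper bound.

Let $d\ge2$ and $T<R<\infty$. Cover $\{T\le\|w\|\le R\}$ by the $2d$ compact convex sets $W=\{\|w\|\le R,\ \pm w_i\ge T/\sqrt d\}$, and take $\theta_0=T/(2\sqrt d)$. Every point of $W$ has norm at least $2\theta_0$. So if $W\cap\ell_s$ contains a point with $|\theta|\le\theta_0$, then $\theta_0\le\sum_i|c_i|\le\beta/b$. Thus the first integral in (30) is either not needed or at most $C\beta\sqrt T$. It follows that
$$S^{A'}(W\cap\ell_s)\le C\beta\sqrt{T\log(eR/T)}.$$
By (4), $\beta$ is integrable against $\prod_ip'(s_i)\,ds$. Inserting the last bound into (29) and using (26) for $S_T$, we obtain
$$S_R\le S_T+CT^{d-1}\sqrt{T\log(eR/T)}\le CT^{d-1}\sqrt{T\log(eR/T)}.$$
With (28), which also covers $R=\infty$, this gives $S_R\le CT^{d-1}\sqrt{TL}$ and completes the proof of Theorem 2. ∎
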